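# The price of a variable penalty parameter in nonsmooth Levenberg–Marquardt methods for bilevel optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jolaoso, Mehlitz, and Zemkoho solve a stationarity system of bilevel optimization by two nonsmooth Levenberg–Marquardt methods, based on the maximum and the Fischer–Burmeister function. They prove local quadratic convergence for a fixed penalty parameter and leave open what happens if this parameter is a variable. We answer this question under their regularity assumptions, for a positive penalty parameter and data with locally Lipschitzian second derivatives. With full steps, the worst-case R-order drops from $2$ to exactly $\sqrt2$ for the maximum function and to exactly $\sqrt[3]{4}$ for the Fischer–Burmeister function. The globalized Fischer–Burmeister method remains R-superlinear. The globalized maximum method may converge only linearly, with a factor arbitrarily close to $1$, from an open set of starting points. A Lipschitzian error bound holds in all these situations. Finally, we construct a problem with convex quadratic data on which both globalized methods, started in an open set of points with large penalty parameter, drive the residual to zero while the primal iterates converge to a nonstationary point.

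**MSC:** 49M15, 90C30, 90C33

## 1 Introduction

Since the work of Ye and Zhu [14], a common route to optimality conditions in bilevel optimization has been to penalize the lower-level value function constraint. The resulting complementarity systems contain a penalty parameter $\lambda$. They have been solved by Newton, Gauss–Newton, and Levenberg–Marquardt (LM) methods in [7, 8, 11], where the choice of $\lambda$ turned out to be a major practical difficulty.

Jolaoso, Mehlitz, and Zemkoho [10] study two globalized nonsmooth LM methods for such a system. The method mixLM computes its direction from the maximum function, and FBLM uses the Fischer–Burmeister (FB) function. For fixed $\lambda$, both converge locally quadratically without strict complementarity. As in the square case [4], the maximum function needs weaker assumptions. It is also proposed in [10] to make $\lambda$, or its square root, a variable. Two questions are left open there: do reasonable conditions guarantee local fast convergence in this setting, and is an error bound enough for local fast convergence of the two methods?

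With variable $\lambda$, the solutions are no longer isolated. For smooth equations, an error bound would still yield quadratic convergence, see [6, 13]. The closest nonsmooth results known to us concern methods with constrained subproblems, see [5, 9] for piecewise smooth equations and [3] for the FB function. They do not cover the methods of [10], which solve one linear system per iteration.

We determine how much of the theory in [10] survives. Under the assumptions of that paper, the solutions locally form a ray. Its endpoint carries the least admissible $\lambda$, and convergence to any other point of the ray is quadratic. For convergence to the endpoint, we obtain the following picture.

| Method | Fixed $\lambda$, see [10] | Variable $\lambda$: guarantee | Variable $\lambda$: example |
|---|---|---|---|
| maximum, full steps | Q-quadratic | R-order $\ge\sqrt2$ | R-order $=\sqrt2$ |
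| FB, full steps | Q-quadratic | R-order $\ge\sqrt[3]4$ | R-order $=\sqrt[3]4$ |
| mixLM | Q-quadratic | R-linear | linear, factor arbitrarily close to $1$ |
| FBLM | Q-quadratic | R-order $>1$ | R-order $=\sqrt[3]4$ |

Thus, the FB function now has the better worst-case rates. The examples for the maximum function have a quadratic objective, a linear lower level, and open sets of starting points. The example for the FB function is a single sequence for data of class $C^{2,1}$. An error bound holds in all of them, so it does not imply Q-superlinear convergence of either method.

A variable $\lambda$ also has a global cost. We exhibit a problem on which both methods, for every tolerance, can pass their residual test far away from the only stationary point. It is known that unbounded multipliers weaken approximate stationarity, see [1] for complementarity constraints and [2] for bilevel problems. Undesirable limits of other penalty schemes are constructed in [15, 16]. Our result shows that the unmodified methods of [10] send $\lambda$ to infinity on their own and are attracted by such a limit.

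Section 2 recalls the setting and the results we use. The guarantees are derived in Section 3, and the lower bounds in Section 4. Section 5 contains the global counterexample, and Section 6 some final comments.

## 2 Notation and preliminaries

### 2.1 Notation

All norms are Euclidean. The letters $c,C$ denote positive constants whose values may change, and $A\asymp B$ means $cB\le A\le CB$. Subscripts select components, so $h_w$ is the $w$-part of a vector $h$. The class $C^{2,1}$ consists of the functions with locally Lipschitzian second derivatives. The R-order of a sequence $z^k\to\bar z$ is $\liminf_k|\log\|z^k-\bar z\||^{1/k}$.

### 2.2 The stationarity system and the methods

For $C^{2,1}$ data and $w=(x,y)$, consider
$$\min_{x,y}\ F(x,y)\quad\text{s.t.}\quad G(x,y)\le0,\quad y\in\operatorname*{argmin}_y\{f(x,y)\mid g(x,y)\le0\}.$$
In our examples, $G$ is absent. The stationarity system of [10], with $\eta$ in place of $\hat\nu$, reads
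$$
\begin{gathered}
\mathcal H:=\begin{bmatrix}\nabla F+G'^\top\mu+g'^\top(\nu-\lambda\eta)\\ \nabla_yf+g_y'^\top\eta\end{bmatrix}=0,\qquad\lambda\ge0,\\
0\le\mu\perp-G\ge0,\qquad 0\le\nu\perp-g\ge0,\qquad 0\le\eta\perp-g\ge0.
\end{gathered}\tag{2.1}
$$
The unknown is $z=(u,\zeta)$, where $u=(w,\mu,\nu,\eta)$ and $\lambda=\Lambda(\zeta)$. The settings Var1 and Var2 of [10] correspond to $\Lambda(\zeta)=\zeta$ and $\Lambda(\zeta)=\zeta^2$. **All our results hold in both settings.** We only consider points with $\lambda>0$ and, by symmetry, $\zeta>0$. The solution set is denoted by $Z$.

Let $\varphi$ be the maximum function or $\varphi_{\rm FB}(s_1,s_2)=s_1+s_2+\|(s_1,s_2)\|$, and set
$$\mathcal F(z):=\bigl(\mathcal H(z),\varphi(G,-\mu),\varphi(g,-\nu),\varphi(g,-\eta)\bigr).$$
In Var1 there is a further row $\varphi(0,-\lambda)$. We omit it, as it vanishes together with its derivative for $\lambda>0$.

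The Newton-derivative $(a,b)=D_N\varphi(s)$ is chosen as in [10]. For the maximum, it is $(1,0)$ if $s_1\ge s_2$, and $(0,1)$ otherwise. For $\varphi_{\rm FB}$, it is $(1,1)+s/\|s\|$, where $s/\|s\|:=(1,1)/\sqrt2$ if $s=0$. In both cases,
$$\varphi(s)=as_1+bs_2.\tag{2.2}$$
The chain rule gives the Newton-derivative $J(z)$ of $\mathcal F$. For instance, the row of the pair $(g_i,\nu_i)$ is $h\mapsto a_ig_i'(w)h_w-b_ih_{\nu_i}$. We write $\mathcal F_{\rm FB},J_{\rm FB}$ if the FB function is meant, and $\Psi:=\frac12\|\mathcal F_{\rm FB}\|^2$.

Fix arbitrary parameters $\gamma_1,\gamma_2,\rho_2>0$ and $\kappa,\sigma,\beta,\rho_1\in(0,1)$. The LM direction $d=d(z)$ solves
$$(J^\top J+\varrho I)d=-J^\top\mathcal F,\qquad\varrho:=\min(\gamma_1,\gamma_2\|\mathcal F_{\rm FB}(z)\|).\tag{2.3}$$
We set $d=0$ on $Z$. The *full-step method* is $z^{k+1}=z^k+d(z^k)$. Its globalizations [10, Algorithms 4.5 and 4.11] work as follows.

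**Algorithm 2.1** (one iteration of mixLM, $\varphi=\max$, or FBLM, $\varphi=\varphi_{\rm FB}$).

1. If the *ratio test* $\Psi(z+d)\le\kappa\Psi(z)$ holds, move to $z+d$ and skip the remaining steps.
2. Replace $d$ by $-\nabla\Psi(z)$ if $\nabla\Psi(z)^\top d>-\rho_1\|\nabla\Psi(z)\|\|d\|$. In mixLM, do so also if $\|d\|<\rho_2$.
3. Move to $z+\alpha d$ for the largest $\alpha\in\{\beta,\beta^2,\dots\}$ with $\Psi(z+\alpha d)\le\Psi(z)+\sigma\alpha\nabla\Psi(z)^\top d$.

The methods stop once $\|\mathcal F_{\rm FB}\|$ falls below a tolerance. As usual, we study the sequences obtained without this test. Every step $s$ produced by the line search satisfies
$$\Psi(z+s)\le\Psi(z)-\sigma\rho_1\|\nabla\Psi(z)\|\|s\|.\tag{2.4}$$

### 2.3 Regular solutions

The next definition collects the assumptions of [10, Theorems 5.3 and 5.4].

**Definition 2.2.** A solution $\bar z$ with $\bar\lambda>0$ is *regular* if the following conditions hold.

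(a) The gradients $\nabla_yg_i(\bar w)$ of the active $g_i$ are linearly independent, and so are the full gradients of all active $G_i$ and $g_i$.

(b) The Hessian of $F+\bar\mu^\top G+(\bar\nu-\bar\lambda\bar\eta)^\top g$ at $\bar w$ is positive definite on
$$\{h\mid G_i'(\bar w)h=0\text{ if }\bar\mu_i>0,\ \ g_i'(\bar w)h=0\text{ if }\bar\nu_i+\bar\eta_i>0\}.$$

(c) If $\varphi=\varphi_{\rm FB}$, there is no index with $g_i(\bar w)=\bar\nu_i=\bar\eta_i=0$.

We rely on the following results from [12, Lemma 3.1] and [10, Lemmas 4.2, 4.3, 4.8, Theorems 4.6, 4.12, 5.3, 5.4].

**Lemma 2.3.**

(a) We have $|\varphi_{\rm FB}|\asymp|\max|$. The function $\Psi$ is continuously differentiable with $\nabla\Psi=J_{\rm FB}^\top\mathcal F_{\rm FB}$.

(b) The map $J$ is locally bounded, and $\mathcal F(z)-J(z)(z-\bar z)=O(\|z-\bar z\|^2)$ for $\bar z\in Z$.

(c) Let $\bar z$ be regular. In each row of $J(\bar z)$ whose pair equals $(0,0)$, use arbitrary coefficients $(a,b)$ from the range of $D_N\varphi$. Then the $u$-columns are linearly independent.

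(d) Every accumulation point of a sequence generated by Algorithm 2.1 is stationary for $\Psi$.

## 3 Local convergence with a variable penalty parameter

### 3.1 The ray of solutions

Throughout this section, $\bar z$ is regular and $z$ is sufficiently close to $\bar z$. Define
$$\Gamma(\zeta):=\bigl(\bar w,\bar\mu,\bar\nu+(\Lambda(\zeta)-\bar\lambda)\bar\eta,\bar\eta,\zeta\bigr),\qquad \tau:=\frac{\Gamma'(\bar\zeta)}{\|\Gamma'(\bar\zeta)\|},\qquad K:=\{i\mid\bar\nu_i=0<\bar\eta_i\}.$$
For $\zeta>0$, the point $\Gamma(\zeta)$ is a regular solution as long as its $\nu$-part is nonnegative. In terms of $\lambda$, these solutions form a ray, and $\bar z$ is its endpoint precisely if $K\ne\emptyset$.

Such endpoints are not exceptional. The ray ends at a positive $\lambda$ whenever $\bar\nu-\bar\lambda\bar\eta$ has a negative entry. By Definition 2.2(a), this means that $\bar w$ is not a Karush–Kuhn–Tucker point of $\min\{F\mid G\le0,\,g\le0\}$, i.e., that lower-level optimality matters.

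We use the quantities
$$r:=\|z-\bar z\|,\qquad e:=\|z-\Gamma(\zeta)\|,\qquad t:=\zeta-\bar\zeta,\qquad b_K:=\max_{i\in K}b_i,$$
where $b_i$ belongs to the pair $(g_i,\nu_i)$, and $b_K:=0$ if $K=\emptyset$. Note that $r\asymp e+|t|$. A superscript $+$ refers to $z^+:=z+d(z)$, and a subscript $k$ to the iterate $z^k$. The rows of the pairs $(g_i,\nu_i)$, $i\in K$, are called *critical*. Deleting them from $\mathcal F$ and $J$ gives $\widetilde{\mathcal F}$ and $\widetilde J$.

**Lemma 3.1.**

(a) Uniformly for $\zeta'$ near $\bar\zeta$ and all $h$,
$$\widetilde{\mathcal F}(z)-\widetilde J(z)(z-\Gamma(\zeta'))=O(\|z-\Gamma(\zeta')\|^2),\qquad \widetilde J(z)\Gamma'(\zeta)=O(e),\qquad\|\widetilde J(z)(h,0)\|\ge c\|h\|.$$

(b) The error bound $\|\mathcal F(z)\|\asymp\varrho\asymp\operatorname{dist}(z,Z)$ holds. These quantities are of order $e$ if $K=\emptyset$, and of order $e+\max(-t,0)$ otherwise.

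(c) Let $\omega$ be the smallest singular value of $J(z)$, and let $v$ be an associated right singular vector with $\|v\|=1$ and $v^\top\tau\ge0$. The other singular values are at least $c$, and
$$\omega\le C(b_K+e),\qquad\|v-\tau\|+b_K\le C(\omega+r).$$

*Proof.* (a) The map $\widetilde{\mathcal F}$ vanishes along $\Gamma$ near $\bar z$. The rows of $\mathcal H$, and those whose pair is nonzero at $\bar z$, have Lipschitzian derivatives near $\bar z$. They satisfy the first two estimates by Taylor's theorem. Every other noncritical pair equals $(0,0)$ along all of $\Gamma$. Its row annihilates $\Gamma'$, and the first estimate follows from (2.2) and Taylor's theorem for $G_i$ or $g_i$.

Next, apply Lemma 2.3(c) with $(a,b)=(1,0)$ in the critical rows. Each of them then equals the row of $(g_i,\eta_i)$ and can be deleted without changing the rank. Hence every accumulation point of $\widetilde J(z)$ as $z\to\bar z$ has independent $u$-columns. This gives the third estimate.

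(b) By (a), $\|\widetilde{\mathcal F}(z)\|\asymp e$. For $i\in K$ and $t<0$, we have $|\varphi(g_i,-\nu_i)|\ge c\max(-\nu_i,0)$ and $-\nu_i\ge c|t|-e$. This gives the lower bounds on $\|\mathcal F(z)\|$. For the upper bounds, use Lipschitz continuity and the solution $\Gamma(\zeta)$ if $K=\emptyset$, or $\Gamma(\max(\zeta,\bar\zeta))$ otherwise.

(c) By (a), $J(z)$ is bounded below on a hyperplane, so only one singular value can be small. The critical entries of $J\Gamma'(\zeta)$ are $-b_i\Lambda'(\zeta)\bar\eta_i$, whence $\omega\le C(b_K+e)$. Writing $v=(h,0)+v_\zeta\Gamma'(\zeta)$, we find $\omega\ge c\|h\|-Ce$, so $\|v-\tau\|\le C(\omega+r)$. Finally, $b_i\tau_{\nu_i}\le\|J\tau\|\le\omega+C\|v-\tau\|$ and $\tau_{\nu_i}>0$ for $i\in K$. ∎

As in the smooth analysis of Fan and Yuan [6], we split the step along singular vectors. With $R:=\mathcal F(z)-J(z)(z-\bar z)=O(r^2)$, equation (2.3) becomes
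$$z^+-\bar z=(J^\top J+\varrho I)^{-1}\bigl(\varrho(z-\bar z)-J^\top R\bigr).\tag{3.1}$$
Since $\varrho=O(r)$, Lemma 3.1(c) yields
$$z^+-\bar z=\theta v+O(r^2),\qquad\theta=\frac{\varrho\,v^\top(z-\bar z)+O(\omega r^2)}{\omega^2+\varrho}.\tag{3.2}$$

### 3.2 Full steps

Let $\mathcal K$ be the whole space if $K=\emptyset$, and $\mathcal K:=\{z\mid t>0,\ e\le\xi_0t\}$ otherwise.

**Lemma 3.2.** Let $\xi_0>0$ be small enough, and let $z^0\in\mathcal K$ be sufficiently close to $\bar z$. Then all steps of the full-step method pass the ratio test, and the iterates converge Q-quadratically to some $z^*\in Z$. If $K\ne\emptyset$, then $z^*\ne\bar z$.

*Proof.* For $z\in\mathcal K\setminus Z$, put $\xi:=e$ if $K=\emptyset$, and $\xi:=e/t$ otherwise. Then $e\le\xi$ and $\varrho\asymp e$. The constants below do not depend on the small number $\xi_0$.

For $i\in K$, we have $\nu_i\asymp t$ and $g_i(w)=O(e)$. Hence $b_K=O(\xi^2)$ and $\omega=O(\xi^2+e)$. Let $R_*:=\mathcal F(z)-J(z)(z-\Gamma(\zeta))$. By (2.2), its critical entries are $O(e^2+b_Kt)$, so $R_*=O(\xi e)$ by Lemma 3.1(a). We insert $\mathcal F=J(z-\Gamma(\zeta))+R_*$ into (2.3) and into $\mathcal F+Jd=\varrho(JJ^\top+\varrho I)^{-1}\mathcal F$. This gives
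$$\|d\|\le e+\frac{\|R_*\|}{2\sqrt\varrho}\le e+C\xi\sqrt e,\qquad\|\mathcal F+Jd\|\le(\omega+C\varrho)e+\|R_*\|\le C\xi e.\tag{3.3}$$
Lemma 3.1(a) with $\zeta'=\zeta^+$ now implies
$$e^+\le C\|\widetilde J(z)(z^+-\Gamma(\zeta^+))\|\le C\bigl(\|\mathcal F+Jd\|+e^2+\|d\|^2\bigr)\le C\xi e.\tag{3.4}$$

If $K=\emptyset$, we obtain $e^+\le Ce^2$ and $\|d\|\le Ce$. The ratio test therefore holds, and the iterates converge to some $z^*$ on $\Gamma$ with $\|z^k-z^*\|\asymp e_k$. The convergence is Q-quadratic.

Let $K\neq\emptyset$ and $Q:=\xi^3/t$. Both $v$ and $(z-\bar z)/r$ equal $\tau+O(\xi+t)$. Moreover, $\omega r^2/\varrho=O((\xi+t)t)$ and $\omega^2/\varrho\le C(Q+1)$. By (3.2),
$$ct/(1+Q)\le\theta\le Ct.$$
In particular, $r^2\le C(t+\xi^3)\theta$, and Lemma 3.1(c) gives $z^+-\bar z=\theta(\tau+O(\xi^2+t))$. Consequently,
$$t^+\ge ct/(1+Q),\qquad\xi^+\le C(\xi^2+t).$$
If $Q\ge1$, the second estimate gives $\xi^+\le C\xi^2$. If $Q\le1$, the same bound follows from the first estimate and (3.4).

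For small $\xi_0$, we conclude that $z^+\in\mathcal K$, that $e^+\le e/2$, and that the ratio test holds. By (3.3), the path after $z^k$ has length at most $C\sqrt{e_k}$. Hence the iterates stay near $\bar z$ and converge to some $z^*\in Z$, with $\xi(z^k)\le2^{-2^k}$. We may assume that no iterate lies in $Z$.

It remains to show $t(z^*)>0$. For small $\xi_0$,
$$Q^+\le C\xi^3Q(1+Q)\le\xi^2Q\max(1,Q).$$
While $Q_k\ge1$, the number $2^{-k}\log_2Q_k$ therefore decreases by at least $1$ in each step. Once $Q_k\le1$, this inequality persists. Thus $t_{k+1}\ge ct_k$ for large $k$. As $e_k$ decays doubly exponentially, $t(z^*)\ge t_k-C\sqrt{e_k}>0$ for large $k$. Now $\xi(z^k)=O(e_k)$, and Q-quadratic convergence follows as in the case $K=\emptyset$. ∎

From now on $\xi_0$ is fixed. If $K\ne\emptyset$, we take it so small that $\tau^\top(z-\bar z)>0$ on $\mathcal K$ near $\bar z$. Outside $\mathcal K$, Lemma 3.1(b) gives $\|\mathcal F(z)\|\asymp\varrho\asymp r$, and (3.2) yields
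$$\theta=\frac{\varrho\,v^\top(z-\bar z)}{\omega^2+\varrho}+O(r^{3/2}),\qquad|\theta|\le\frac{Cr^2}{\omega^2+r},\qquad r^+\le Cr.\tag{3.5}$$
We call $(z-\bar z)/r$ the *direction* of $z$.

**Lemma 3.3.** Let $K\ne\emptyset$. There are $\delta,L>0$ such that the following holds for all $z\notin\mathcal K\cup\{\bar z\}$ near $\bar z$.

(a) If $b_K=0$, then $z^+-\bar z=\tau\tau^\top(z-\bar z)+O(r^{3/2})$.

(b) If $b_K\ge1/10$, then $r^+\le Lr^2$.

(c) If the direction of $z$ is within $\delta$ of $-\tau$, then $b_K\ge1$. For $\varphi=\varphi_{\rm FB}$, also $b_K^+\ge1/10$.

(d) If $r^+>Lr^2$, then $z^+\in\mathcal K$ or the direction of $z^+$ is within $\delta$ of $-\tau$.

*Proof.* In (a), Lemma 3.1(c) gives $\omega=O(r)$ and $v=\tau+O(r)$. In (b), it gives $\omega\ge c$. Both assertions follow from (3.2) and (3.5).

(c) For $i\in K$, we have $\nu_i\le-cr$ and $|g_i(w)|\le C\delta r$. So $b_i\ge1$ if $\delta$ is small. By (b), $r^+=O(r^2)$, whence $\mathcal F+Jd=R+J(z^+-\bar z)=O(r^2)$ and $\tau^\top d\ge r/2$. Multiplying (2.3) by $\tau^\top$ gives
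$$-(J\tau)^\top(\mathcal F+Jd)=\varrho\,\tau^\top d\ge cr^2.$$
The critical entries of $J\tau$ are $-b_i\tau_{\nu_i}$, and the others are $O(r)$. Hence some critical entry of $\mathcal F+Jd$ is at least $cr^2$, with $c$ independent of $\delta$. By (2.2), this reads
$$a_i\bigl(g_i(w)+g_i'(w)d_w\bigr)-b_i\nu_i^+\ge cr^2.$$
The bracket equals $g_i(w^+)+O(\delta^2r^2+r^4)$. For small $\delta$, we obtain $b_i\nu_i^+<a_ig_i(w^+)$ and thus $\nu_i^+<2|g_i(w^+)|$. For the FB function, this implies $b_i^+\ge1-2/\sqrt5>1/10$.

(d) For large $L$, the inequality $r^+>Lr^2$ forces $|\theta|\ge Lr^2/2$, so $\omega^2+r\le C/L$. By (3.2) and Lemma 3.1(c), the direction of $z^+$ is within $C/\sqrt L$ of $\tau$ or of $-\tau$. It suffices to enlarge $L$. ∎

Part (c) separates the two residuals. After a slow step, the maximum function guarantees one fast step, while the FB function guarantees two.

**Theorem 3.4.** Let $\bar z$ be regular. From every starting point sufficiently close to $\bar z$, the full-step method converges to some $z^*\in Z$. If $K=\emptyset$ or $z^*\ne\bar z$, the convergence is Q-quadratic. Otherwise, for all $k$,
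$$r_{k+2}\le Cr_k^2\quad\text{if }\varphi=\max,\qquad\qquad r_{k+3}\le Cr_k^4\quad\text{if }\varphi=\varphi_{\rm FB}.$$
Hence the R-order is at least $\sqrt2$ and $\sqrt[3]4$, respectively.

*Proof.* By Lemma 3.2, we may assume $K\ne\emptyset$. Call a step slow if $r^+>Lr^2$. While the iterates are outside $\mathcal K$, all steps satisfy $r^+\le Cr$. By Lemma 3.3, at most one of any two consecutive steps is slow, and at most one of any three for the FB function. This gives the displayed estimates and keeps the iterates near $\bar z$. If they never enter $\mathcal K$, they converge to $\bar z$. Otherwise Lemma 3.2 applies. ∎

### 3.3 The globalized methods

**Theorem 3.5.** Let $\bar z$ be regular. From every starting point sufficiently close to $\bar z$, Algorithm 2.1 converges at least R-linearly to some $z^*\in Z$. If $K=\emptyset$ or $z^*\ne\bar z$, the convergence is Q-quadratic. Otherwise, FBLM satisfies $r_{k+N}\le Cr_k^2$, where $N$ depends only on the problem, $\bar z$, and the parameters.

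*Proof.* By Lemma 3.2, it suffices to study iterates outside $\mathcal K$ for $K\ne\emptyset$. There,
$$(J^\top\mathcal F)^\top(z-\bar z)=\|\mathcal F\|^2+O(r^3)\asymp r^2$$
for both residuals. Together with (2.3) and (3.5), this gives $\|\nabla\Psi\|\asymp\|d\|\asymp r$. The gradient of $\varphi_{\rm FB}^2$ is positively homogeneous and smooth off the origin, so $\nabla\Psi$ is locally Lipschitzian. Hence the line search returns $\alpha\ge c$, and each iteration multiplies $\Psi\asymp r^2$ by at most $1-c$. Thus the iterates converge R-linearly to $\bar z$, or they enter $\mathcal K$ close to $\bar z$.

Now consider FBLM, and suppose that the ratio test fails at $z$. Then $\|\mathcal F(z^+)\|\ge cr$, so $|\theta|\ge cr$. By (3.5) and Lemma 3.1(c),
$$\omega+b_K+\|v-\tau\|=O(\sqrt r),\qquad z^+-\bar z=\theta\tau+O(r^{3/2}).$$
If $\theta$ were positive, $z^+$ would be within $O(r^{3/2})$ of $Z$. Therefore $\theta\le-cr$, and (3.5) shows that $T(z):=-\tau^\top(z-\bar z)\asymp r$. So $\Phi:=\|\mathcal F\|/T$ lies in a fixed interval $[c,C]$ at all points where the test fails.

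Suppose that the test also fails at the next iterate $z'$. We claim that $\Phi(z')\le(1-c)\Phi(z)$. After a gradient step, this follows from the decrease of $\Psi$, because $\tau^\top\nabla\Psi=(J\tau)^\top\mathcal F=O(r^{3/2})$ gives $T(z')=(1+o(1))T(z)$.

After a damped LM step,
$$z'-\bar z=(1-\alpha)(z-\bar z)+\alpha\theta\tau+o(r),\qquad T(z')\ge(1-\alpha+c)T(z).$$
Replace the critical rows of $\mathcal F$ by $g_i$, and let $P$ be the directional derivative of the resulting map at $\bar z$. It is Lipschitzian, positively homogeneous, and invariant under translations along $\tau$. At $z$ and $z'$, the critical coefficients are $(a_i,b_i)=(1,0)+o(1)$. By (2.2), $\mathcal F=P(\cdot-\bar z)+o(r)$ at both points. Hence $\|\mathcal F(z')\|=(1-\alpha)\|\mathcal F(z)\|+o(r)$, which proves the claim.

The test can thus fail only a bounded number of times in succession. If an accepted step is slow and does not lead into $\mathcal K$, then the next full step satisfies $r^+\le Lr^2$ by Lemma 3.3 and is accepted. No iteration increases $r$ by more than a constant factor, and the last assertion follows. ∎

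## 4 Lower bounds

In each example of this section, there is one lower-level constraint, $K=\{1\}$, and $\bar\zeta=1$. We abbreviate $\Lambda':=\Lambda'(1)$ and $\Lambda'':=\Lambda''(1)$, and define the open set
$$\Sigma_\delta:=\{z\mid 0<r<\delta^2,\ \|(z-\bar z)/r+\tau\|<\delta\}.$$

### 4.1 Full steps with the maximum function

For $x,y\in\mathbb R$, put $p:=x+y$ and $q:=y-x$. Given $A,\varepsilon>0$, consider
$$\min_{x,y}\ \tfrac12p^2-\tfrac A2q^2+\varepsilon q\quad\text{s.t.}\quad y\in\operatorname*{argmin}_y\{-\varepsilon y\mid y-x\le0\}.\tag{4.1}$$
The lower-level solution is $y=x$, so the origin is the unique minimizer. We have
$$\mathcal H=\bigl(p\nabla p+(\varepsilon-Aq+\nu-\lambda\eta)\nabla q,\ \eta-\varepsilon\bigr).$$
The solutions of (2.1) are given by $w=0$, $\eta=\varepsilon$, $\nu=\varepsilon(\lambda-1)$, and $\lambda\ge1$. They are regular for both residuals. Let $\bar z$ be the one with $\lambda=1$. For a vector $h$, we write $h_p,h_q$ for the values of the linear forms $p,q$.

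**Theorem 4.1.** Let $\varepsilon=1$, let $A$ be large, and let $\delta$ be small. For every $z^0\in\Sigma_\delta$, the full-step method with $\varphi=\max$ for (4.1) converges to $\bar z$ with
$$r_{2j+1}\asymp r_{2j}^2,\qquad r_{2j+2}\asymp r_{2j+1}.$$
Its R-order is exactly $\sqrt2$.

*Proof.* Let $z\in\Sigma_\delta$, and let $o(1)$ refer to $\delta\to0$. Then $J(z)=J_0+o(1)$, where
$$\|J_0h\|^2=2h_p^2+2(-Ah_q+h_\nu-h_\eta-\Lambda'h_\zeta)^2+h_\eta^2+h_\nu^2+h_q^2.$$
Moreover, $\varrho=(\gamma+o(1))r$ with $\gamma:=2\gamma_2\tau_\nu$. Only the product $\Lambda(\zeta)\eta$ contributes to $R$. Up to $o(r^2)$, the vector $R$ is $-\chi r^2$ times the $\zeta$-column of $J_0$, where $\chi:=\Lambda''\tau_\zeta^2/(2\Lambda')$. With the coordinate vector $\mathbf e_\zeta$, formula (3.1) gives
$$z^+-\bar z=r^2(h+o(1)),\qquad h:=-\gamma m+\chi\mathbf e_\zeta,\qquad m:=(J_0^\top J_0)^{-1}\tau.\tag{4.2}$$
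The vector $m$ minimizes $\frac12\|J_0m\|^2-\tau^\top m$. Differentiating with respect to $m_\zeta$, $m_\nu$, and $m_q$, we find
$$m_\nu=\tau_\nu+\tau_\zeta/\Lambda',\qquad m_q=-A\tau_\zeta/\Lambda'.$$
Furthermore, $\tau^\top m=\|J_0m\|^2\ge m_q^2$. Since $\tau,\gamma,\chi$ do not depend on $A$, we have $h_q+h_\nu>0$ and $\tau^\top h<0$ for large $A$.

The first inequality gives $b_K=0$ at $z^+$, and the second gives $z^+\notin\mathcal K$. By Lemma 3.3(a), the following iterate is
$$\bar z+r^2(\tau^\top h+o(1))\tau+O(r^3).$$
It lies in $\Sigma_\delta$ if $\delta$ is small. Induction completes the proof. ∎

### 4.2 The Fischer–Burmeister function

The coefficient $b_i$ of the FB function vanishes only if $g_i(w)=0<\nu_i$. We therefore construct the data along with the iterates, so that every third iterate has this property.

**Theorem 4.2.** There are a bilevel problem with $C^{2,1}$ data, a regular solution $\bar z$, and a sequence $z^k\to\bar z$, generated both by the full-step FB method and by FBLM, such that
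$$r_{3j+1}\asymp r_{3j}^2,\qquad r_{3j+2}\asymp r_{3j+1}^2,\qquad r_{3j+3}\asymp r_{3j+2}.$$
Its R-order is exactly $\sqrt[3]4$.

*Proof.* Let $w=(x,y_1,y_2)$, $p:=x+y_1$, and $q:=y_1-x$. For a constant $M$ chosen below, we begin with
$$g:=q-Mp^2,\qquad F_0:=g+\tfrac12p^2+\tfrac12y_2^2,\qquad f_0:=-g+\tfrac12(x+y_2)^2.$$
For these data,
$$\mathcal H=\bigl(p\nabla p+y_2\nabla y_2+(1+\nu-\lambda\eta)\nabla g,\ (\eta-1)(1-2Mp),\ x+y_2\bigr)\in\mathbb R^5.$$
The point $\bar z$ with $w=0$, $\nu=0$, $\eta=\zeta=1$ is regular. The matrix $\mathcal H'(\bar z)\in\mathbb R^{5\times6}$ has rank $5$. Let $z^0\in\Sigma_\delta$ with $w^0=0$. We construct three steps that lead to another such point. Again, $o(1)$ refers to $\delta\to0$, with $M$ fixed.

*First step.* Since $w^0=0$, formula (4.2) holds by the same argument as before, now with
$$\|J_0h\|^2=2h_p^2+h_{y_2}^2+2(h_\nu-h_\eta-\Lambda'h_\zeta)^2+h_\eta^2+(h_x+h_{y_2})^2+(h_q-2h_\nu)^2+h_q^2.$$
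Thus $z^1-\bar z=r_0^2(h+o(1))$, where $h$ does not depend on $M$. Testing $J_0^\top J_0m=\tau$ with $\tau$ and with the coordinate vectors of $y_1,x,y_2$ gives
$$
\begin{aligned}
-2\tau_\nu(m_q-2m_\nu)&=1,&\qquad m_p+m_q-m_\nu&=0,\\
2m_p+m_x+m_{y_2}-2(m_q-m_\nu)&=0,& m_x+2m_{y_2}&=0.
\end{aligned}
$$
If $m_p=0$, the last three equations imply $m_w=0$ and $m_\nu=0$, contradicting the first. Hence $h_p\ne0$. The first equation also gives $h_q>2h_\nu$.

It follows that $\varphi_{\rm FB}(h_q,-h_\nu)\ne0$ and that both entries of $D_N\varphi_{\rm FB}(h_q,-h_\nu)$ are positive. Let $(a,b)$ be the critical coefficients at $z^1$, and put $\varrho_0:=\gamma_2\|\mathcal F(z^1)\|$. Then
$$a,\quad b,\quad |p(w^1)|/r_1,\quad \varrho_0/r_1\quad\text{have positive limits independent of }M.\tag{4.3}$$

*Second step.* Define $h'$ by $h'_w=0$, $h'_\eta=0$, $h'_\nu=1$, and $\tau^\top h'=-\sqrt\kappa/2$. We will add a vector $\Delta=O(r_1^2)$ to $\mathcal H(z^1)$, keeping $J=J(z^1)$ fixed, so that the next iterate becomes
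$$z^2=\bar z+\nu^*h',\qquad\nu^*\asymp r_1^2.$$
With $d:=z^2-z^1$ and the unperturbed residual $\mathcal F=\mathcal F(z^1)$, this requires
$$\mathcal H'(z^1)^\top\Delta=-J^\top(\mathcal F+Jd)-\varrho d,\qquad\varrho=\gamma_2\|\mathcal F+(\Delta,0,0)\|.\tag{4.4}$$

First treat $\varrho\in[\varrho_0/2,2\varrho_0]$ as a parameter. The kernel of $\mathcal H'(z^1)$ is spanned by a unit vector $\tau'=\tau+o(1)$ that has only $\nu$- and $\zeta$-components. The first equation in (4.4) is solvable precisely if its right-hand side is orthogonal to $\tau'$. The only nonzero entry of $J\tau'$ is the critical one, $-b\tau'_\nu$. By (2.2), the critical entry of $\mathcal F+Jd$ is $aMp(w^1)^2-b\nu^*$. The orthogonality condition is therefore
$$\bigl(b^2\tau'_\nu+\varrho\,\tau'^\top h'\bigr)\nu^*=ab\tau'_\nu Mp(w^1)^2+\varrho\,\tau'^\top(z^1-\bar z).$$
By (4.3), we can fix $M$ so large that its solution is positive and satisfies $\nu^*\asymp r_1^2$ for all small $\delta$.

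Then $\mathcal F+Jd$ and $\varrho d$ are $O(r_1^2)$. So the first equation in (4.4) has a unique solution $\Delta(\varrho)=O(r_1^2)$, which is continuous in $\varrho$. The right-hand side of the second equation is $\varrho_0+O(r_1^2)$. The intermediate value theorem yields a $\varrho$ that solves it.

*Third step.* At $z^2$, we have $w=0$, $\eta=1$, and $\nu>0$. Both complementarity entries vanish and have coefficients $(1,0)$. Since $\nabla q$ is orthogonal to $\nabla p$ and $\nabla y_2$, the $w$-columns of $J(z^2)$ are orthogonal to the other columns and to $\mathcal F(z^2)$. Hence $w^3=0$. Lemma 3.3(a) gives
$$z^3-\bar z=-\tfrac12\sqrt\kappa\,\nu^*\tau+O(r_2^{3/2}).$$
Thus $z^3\in\Sigma_\delta$ and $r_3\asymp r_2$.

The first two steps pass the ratio test because $\|\mathcal F\|\asymp r$ at $z^0$ and $z^1$, also after the perturbation. For the third, $h'_\zeta<0$ gives $\|\mathcal F(z^2)\|\ge\sqrt2\,\nu^*$, whereas $\|\mathcal F(z^3)\|\le(\sqrt\kappa+o(1))\nu^*$.

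*The data.* Repeating the construction gives a sequence $\{z^k\}$ and vectors $\Delta_j=(\Delta_j^F,\Delta_j^f)\in\mathbb R^3\times\mathbb R^2$. Write $\hat w^j:=w^{3j+1}$. By (4.3), $\|\hat w^j\|\asymp r_{3j+1}$, so $\Delta_j=O(\|\hat w^j\|^2)$. Take a smooth function $\psi$ that equals $1$ near the origin and vanishes outside the ball of radius $1/2$. With $\psi_j(w):=\psi((w-\hat w^j)/\|\hat w^j\|)$, define
$$F:=F_0+\sum_j\psi_j\,(\Delta_j^F)^\top(w-\hat w^j),\qquad f:=f_0+\sum_j\psi_j\,(\Delta_j^f)^\top(y-\hat y^j).$$
The supports are disjoint for small $\delta$. Off the origin, the derivatives of order $i\le3$ of both sums are $O(\|w\|^{3-i})$. Hence $F,f\in C^{2,1}$, and their derivatives up to order two at $0$ are those of $F_0,f_0$. So $\bar z$ remains regular, and the first and third steps of each cycle are unchanged. Near $\hat w^j$ the sums are affine, so they add $\Delta_j$ to $\mathcal H$ and leave $J$ unchanged. ∎

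### 4.3 Linear convergence of mixLM

For mixLM, the globalization can prevent every fast step. In the next example, the line search keeps the iterates in a region where the full step increases $\Psi$.

**Theorem 4.3.** Let $\vartheta\in(0,1)$ and $A=47/4$, and let $\varepsilon>0$ be small enough. Then there is an open set $\Omega$ with $\bar z$ in its closure such that, for all $z^0\in\Omega$, mixLM applied to (4.1) converges to $\bar z$, never accepts a full step, and satisfies
$$\|z^{k+1}-\bar z\|\ge\vartheta\|z^k-\bar z\|\qquad\text{for all }k.$$

*Proof.* We choose small numbers $\delta$, $\varepsilon$, and $l_0$, in this order. The constants below are independent of all three. For $l:=1-\lambda\in(0,2l_0)$, put
$$U:=\frac{(p,q,\nu,\eta-\varepsilon)}{\varepsilon l},\qquad V:=\frac{\Psi}{(\varepsilon l)^2}.$$
Suppose $V\le1$. Then $p$ and $\eta-\varepsilon$ are $O(\varepsilon l)$. The entry $\varphi_{\rm FB}(q,-\eta)$ gives the same bound for $q$, and then $\mathcal H$ gives it for $\nu$. Thus $U$ is bounded. Substitution shows that $V=W(U)+lS(U,l)$, where $S$ is smooth and independent of $\varepsilon$, and
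$$W(U):=U_1^2+E^2+\tfrac12U_4^2+\tfrac12U_2^2+\tfrac12\varphi_{\rm FB}(U_2,-U_3)^2,\qquad E:=1-AU_2+U_3-U_4.$$

On the half-space $U_2\ge0$, the function $\varphi_{\rm FB}(U_2,-U_3)$ is convex and nonnegative. So $W$ is strongly convex there. Its minimizer is $U^*:=c_*(0,3,4,4/5)$ with $c_*:=20/649$. Indeed, at $U^*$ we have $E=2c_*/5$, $\varphi_{\rm FB}=4c_*$, and $(a,b)=(8/5,1/5)$, which gives $\nabla W(U^*)=0$. Put $W^*:=W(U^*)$. Then $0<W^*<W(0)=1$, and we require $W^*+\delta<1$. Define
$$\Omega:=\bigl\{z\bigm|0<l<l_0,\ q>0,\ V<W^*+\delta,\ \Psi<\tfrac12W^*(\varepsilon l_0)^2\bigr\}.$$
This open set contains all points with $U=U^*$ and sufficiently small $l>0$. For $z\in\Omega$, strong convexity gives $\|U-U^*\|\le C\sqrt\delta$. Hence
$$q\asymp\nu\asymp\varepsilon l,\qquad\partial_\zeta\Psi=O(\varepsilon^2l),\qquad\|\nabla\Psi\|\le C\sqrt\delta\,\varepsilon l.\tag{4.5}$$

*The full step is rejected.* At $z\in\Omega$, we have $b_K=0$ and $t<0$, so Lemma 3.3(a) applies. Its remainder is at most $\varepsilon^2l$ if $l_0$ is small. The vector $z-\Gamma(\zeta)$ has norm $O(\varepsilon l)$ and no $\zeta$-component, while $\tau_\nu=O(\varepsilon)$. Therefore
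$$z+d=\Gamma(\zeta)+O(\varepsilon^2l).\tag{4.6}$$
This gives $\|\mathcal F_{\rm FB}(z+d)\|=(2+O(\varepsilon))\varepsilon l$, whereas $\|\mathcal F_{\rm FB}(z)\|\le\sqrt2\,\varepsilon l$. The ratio test fails.

*The set $\Omega$ is invariant.* The step taken is $s=\alpha d$ or $s=-\alpha\nabla\Psi$, with $\alpha\le\beta$. In both cases, (4.5) and (4.6) show that $q$ remains positive and that $|s_\zeta|\le C\varepsilon^2l$. By (2.4), the new value $V'$ satisfies
$$\log\frac{V'}V\le-c\,\frac{\|\nabla\Psi\|\|s\|}{(\varepsilon l)^2}+C\,\frac{|s_\zeta|}l.\tag{4.7}$$
If $V<W^*+\delta/2$, then $V'\le(1+C\varepsilon^2)V<W^*+\delta$.

If $V\ge W^*+\delta/2$, strong convexity gives $\|\nabla\Psi\|\ge c\sqrt\delta\,\varepsilon l$. Also $\|d\|\asymp\varepsilon l$ by (4.6). For both kinds of step, we thus have $|s_\zeta|\le C\varepsilon\|s\|/\sqrt\delta$. The right-hand side of (4.7) is at most
$$\frac{\|s\|}l\Bigl(-\frac{c\sqrt\delta}\varepsilon+\frac{C\varepsilon}{\sqrt\delta}\Bigr),$$
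which is nonpositive for small $\varepsilon$.

So $V'<W^*+\delta$ in either case. Since $q$ remains positive, $V'\ge W^*/2$. As $\Psi$ decreases, the new value of $l$ is again below $l_0$. Hence $z+s\in\Omega$.

*The rate.* By Theorem 3.5, the iterates converge to a solution. It satisfies $\lambda\le1$, so it is $\bar z$. On $\Omega$, we have $l\asymp|t|$ and $r=(1+O(\varepsilon^2))|t|$. Together with $|s_\zeta|\le C\varepsilon^2l$, this gives $r_{k+1}\ge(1-C\varepsilon^2)r_k\ge\vartheta r_k$. ∎

The invariance argument covers both search directions, so the effect is not caused by the safeguard $\|d\|<\rho_2$. On the same problem, FBLM is locally R-superlinear by Theorem 3.5. With any fixed $\lambda\ge1$, mixLM converges locally quadratically by [10].

## 5 Vanishing residuals at a nonstationary point

Consider the following problem with convex quadratic data:
$$\min_{x,y}\ \tfrac12(x-y)^2+\tfrac12(y+\tfrac12)^2\quad\text{s.t.}\quad y\in\operatorname*{argmin}_y\bigl\{\tfrac12(y-x)^2\bigm|\tfrac12(y^2-4)\le0\bigr\}.\tag{5.1}$$
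Here
$$\mathcal H_1=x-y,\qquad\mathcal H_2=2y-x+\tfrac12+(\nu-\lambda\eta)y,\qquad\mathcal H_3=y-x+\eta y.$$
A solution of (2.1) has $x=y$ and $\eta y=0$. The case $|y|=2$ would force $\nu<0$. So the solutions are given by $w=(-\frac12,-\frac12)$, $\nu=\eta=0$, and $\lambda\ge0$. Those with $\lambda>0$ are regular, and $(-\frac12,-\frac12)$ is the global minimizer. The point $(1,1)$ is feasible, and the reduced objective $x\mapsto\frac12(x+\frac12)^2$ has derivative $3/2$ there.

**Theorem 5.1.** There is a nonempty open set of starting points from which both mixLM and FBLM, applied to (5.1), generate sequences with
$$(x^k,y^k)\to(1,1),\qquad\lambda^k\to\infty,\qquad\lambda^k\|\mathcal F_{\rm FB}(z^k)\|\to\sqrt{27/8}.$$
Moreover, $y^k>1/2$ for all $k$. Thus, for every positive tolerance, the residual test stops the methods at a point whose distance from $Z$ exceeds $1$.

*Proof.* Put $V:=\lambda^2\|\mathcal F_{\rm FB}\|^2$, $\pi:=\lambda\eta$, and $(A_1,A_2,A_3,B_1,B_2):=\lambda\mathcal F_{\rm FB}$. For large $\lambda_1$, let
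$$D:=\{z\mid|y-1|\le3/4,\ V\le4,\ \lambda\ge\lambda_1\}.$$
On $D$, the value $g$ is negative and bounded away from zero. Hence $\nu$, $\eta$, and $x-y$ are $O(1/\lambda)$. Both complementarity rows have $a=O(\lambda^{-2})$ and $b=1+O(1/\lambda)$. Furthermore,
$$\pi=1+\frac1{2y}+O(1/\lambda),\qquad A_1+A_3=\pi y,\qquad B_2=-\pi+O(1/\lambda).$$
Since $A_1^2+A_3^2\ge\frac12(A_1+A_3)^2$, we obtain
$$V\ge P(y)-O(1/\lambda),\qquad P(y):=\bigl(y+\tfrac12\bigr)^2\Bigl(\frac1{y^2}+\frac12\Bigr).\tag{5.2}$$
We have $P'(y)=(y+\frac12)(1-y^{-3})$. So $y=1$ is the unique minimizer of $P$ on $(0,\infty)$, with value $V^*:=27/8$. Both $P(1/2)$ and $P(3/2)$ exceed $7/2$.

*Almost stationary points.* Consider any sequence in $D$ with $\lambda\to\infty$ and $\|\nabla\Psi\|/\Psi\to0$. The partial derivatives of $\Psi$ with respect to $x,y,\nu,\eta$, multiplied by $\lambda$, are
$$
\begin{gathered}
A_1-A_2-A_3,\qquad -A_1+(2+\nu-\pi)A_2+(1+\eta)A_3+O(\lambda^{-2}),\\
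yA_2-b_1B_1,\qquad-\lambda yA_2+yA_3-b_2B_2,
\end{gathered}
$$
where $b_1,b_2\to1$. All four expressions are $o(1/\lambda)$. The last one gives $A_2=O(1/\lambda)$. The third gives $B_1\to0$, and the first gives $A_1,A_3=\pi y/2+o(1)$. Hence $V-P(y)\to0$. The last expression now yields
$$\lambda A_2=\frac{\pi y}2+\frac\pi y+o(1).$$
Adding the first two expressions and multiplying by $\lambda$, we find
$$o(1)=(1-\pi)\lambda A_2+\pi A_3=\frac\pi2\Bigl(y-\frac1{y^2}\Bigr)+o(1).$$
Therefore $y\to1$, $V\to V^*$, and $\lambda A_2\to9/4$. In particular, $\partial_\zeta\Psi=-\Lambda'(\zeta)\eta yA_2/\lambda$ is eventually nonzero. We draw two conclusions.

(i) For large $\lambda_1$, the set $D$ contains no stationary point of $\Psi$.

(ii) For each $\delta>0$, there is $c_\delta>0$ such that $\|\nabla\Psi\|\ge c_\delta\Psi$ at all points of $D$ with $V\ge V^*+\delta$ and sufficiently large $\lambda$.

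*One iteration.* Let $s$ be the step taken at $z\in D$, and let primes denote new values. For both residuals, $\|d\|\le\|\mathcal F\|/(2\sqrt\varrho)=O(\lambda^{-1/2})$. A gradient step satisfies $\|s\|^2\le\Psi/\sigma$ by the Armijo condition. Thus $\|s\|=O(\lambda^{-1/2})$, and in both settings
$$|\log(\lambda'/\lambda)|\le C\lambda^{-1/2}\|s\|\le C/\lambda.$$
Since $\Psi$ decreases,
$$\log V'\le\log V+C/\lambda.\tag{5.3}$$
If $V\ge V^*+\delta$ and $\lambda$ is large in terms of $\delta$, then even
$$\log V'\le\log V-c'_\delta\|s\|\tag{5.4}$$
with some $c'_\delta>0$. For an accepted full step, this follows from the ratio test. For a line search step, it follows from (2.4) and (ii).

*Invariance.* For large $\lambda_0\ge4\lambda_1$, let
$$\Omega:=\{z\mid|y-1|<1/2,\ V<7/2,\ \lambda>\lambda_0\}.$$
This set is open. It is nonempty, because the choice $y=1$, $\nu=0$, $\eta=3/(2\lambda+1)$, $x=1+\eta/2$ gives $V\to V^*$ as $\lambda\to\infty$.

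Let $z^0\in\Omega$. We show by induction that $|y^k-1|<1/2$, $V_k<7/2$, and $\lambda^k>\lambda_0/2$. The estimates (5.3) and (5.4) with $\delta=1/16$ give $V_{k+1}<7/2$. As the step is short, $z^{k+1}\in D$. Then (5.2) gives $|y^{k+1}-1|<1/2$ and $V_{k+1}\ge3$. Finally, $\Psi(z^{k+1})\le\Psi(z^0)$ implies $(\lambda^{k+1})^2\ge\frac67\lambda_0^2$.

*Convergence.* All variables except $\zeta$ are bounded on the closed set $D$. By (i) and Lemma 2.3(d), the iterates have no accumulation point. Hence $\lambda^k\to\infty$, and their path has infinite length.

Fix $\delta>0$. If $V_k\ge V^*+\delta$ held for all large $k$, then (5.4) would give $V_k\to0$, a contradiction. So $V_k<V^*+\delta$ infinitely often. By (5.3) and (5.4), $V_k<V^*+2\delta$ for all large $k$. Together with (5.2), this shows $V_k\to V^*$ and $y^k\to1$. Since $x^k-y^k\to0$, the proof is complete. ∎

Along these sequences, the multiplier $\eta$ of the inactive constraint tends to zero, while $\lambda\eta\to3/2$ cancels the upper-level gradient. This is impossible for fixed $\lambda$, where $w\to(1,1)$ and $\nu,\eta\to0$ imply $\mathcal H_2\to3/2$.

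## 6 Concluding remarks

The assumptions of [10] still give an error bound and local convergence if the penalty parameter is a variable, but the quadratic rate does not carry over. The worst-case R-orders of the full-step methods are exactly $\sqrt2$ and $\sqrt[3]4$, and mixLM is no better than linear in the worst case.

The local loss is confined to the least admissible penalty parameter. The substitution $(\nu,\lambda)\mapsto(\nu+\eta,\lambda+1)$ leaves $\mathcal H$ unchanged and maps the endpoint to a regular solution with $K=\emptyset$. By Theorem 3.5, one such shift, made sufficiently close to the endpoint, restores quadratic convergence. On the other hand, Theorem 5.1 shows that the residual test is unreliable once $\lambda$ may grow without bound.

Some questions remain. The example in Theorem 4.2 is only of class $C^{2,1}$, and we do not know the worst-case order of the full-step FB method for analytic data. For FBLM, we have not determined whether the R-order is bounded away from $1$ uniformly over all regular problems. Solutions with $\lambda=0$, where the substitution $\lambda=\zeta^2$ degenerates, are not covered by our analysis.
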